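# The Price of Capacities in Strategyproof Maximum Matching under Dichotomous Agent Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-sided matching in which agents have dichotomous preferences and institutions have several seats and additive utilities. With one seat per institution, Aziz, Islam and Pápai showed that maximum size, fairness, Pareto-efficiency, non-bossiness and strategyproofness on both sides are compatible, and they remarked that this extends to larger capacities. We show that it does not extend when institutions evaluate their sets of agents as a whole, and we determine what must be given up.

Consider deterministic mechanisms that are fair and strategyproof on both sides, in markets with enough agents. If maximum size is required, the best approximation factor for the institutions' Pareto-efficiency is exactly the second largest capacity. If Pareto-efficiency is required, the best size guarantee over all capacities is exactly one half, the same as for greedy matching. If efficiency is required up to a factor $\alpha$, the worst-case fraction of placements lost over all markets lies between $1/(2\alpha)$ and $1/\alpha$, and we find its exact value for two institutions. All the positive results come from one new family of non-bossy, polynomial-time mechanisms.

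**Keywords:** matching; dichotomous preferences; capacities; maximum matching; strategyproofness

## 1 Introduction

We consider the assignment of agents to institutions when each agent only wants a place at some acceptable institution. Daycare assignment and healthcare rationing are the leading examples. For this problem, the SAFE/Rank-Maximal mechanisms of Aziz, Islam and Pápai (2025) place as many agents as possible and respect priorities. They are also non-bossy, and Pareto-efficient and strategyproof for both sides.

These mechanisms are analysed for institutions with one seat, whereas the applications have many seats. Section 3 of that paper states that the results carry over by splitting each institution into single seats. This argument treats each seat as a separate player. An institution, however, may gladly exchange one excellent agent for two good ones. Splitting does not see such exchanges, and its outcome can be Pareto-dominated (Example 1). A better mechanism might still exist, so we ask:

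> *When institutions have several seats, how much size or efficiency must a fair mechanism sacrifice in order to be strategyproof on both sides?*

We call a matching $\alpha$-efficient if no rematching multiplies the utility of every affected institution by more than $\alpha$. The case $\alpha=1$ is Pareto-efficiency for institutions.

**Contributions.** Our first result is a lower bound for deterministic mechanisms under additive utilities. Suppose that two institutions have capacities $p\ge q$ and that there are more than $p+q$ agents. Then every fair, $\alpha$-efficient mechanism that is strategyproof on both sides sometimes loses $\lceil q/\alpha\rceil-1$ of $p+q$ possible placements. The bound still holds if strategyproofness for agents is replaced by non-bossiness.

Our second result is a family of *allowance mechanisms*. Each institution may fill a prescribed number of seats at the expense of matching size. For any capacities and allowances, these mechanisms are fair, strategyproof on both sides, non-bossy and polynomial-time.

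Table 1 combines the two results. Its first row shows that, with enough agents, the properties obtained by Aziz, Islam and Pápai are compatible **if and only if at most one institution has more than one seat**.

| Requirement | Markets | Best possible |
|---|---|---|
| Maximum size | any fixed capacities | $\alpha=$ second largest capacity |
| Pareto-efficiency | all markets | size guarantee $1/2$ |
| $\alpha$-efficiency | two institutions, capacities $p\ge q$ | size guarantee $1-\frac{\lceil q/\alpha\rceil-1}{p+q}$ |
| $\alpha$-efficiency | all markets | size guarantee between $\max\{\frac12,1-\frac1\alpha\}$ and $1-\frac1{2\alpha}$ |

*Table 1: Deterministic mechanisms that are fair and strategyproof on both sides, with additive utilities and enough agents. The first three rows are exact.*

## 2 Related Work

Aziz and Brandl (2021) gave a maximum and fair rule under which agents cannot gain by hiding eligibility. Banerjee, Eichhorn and Kempe (2023) studied such allocations through weighted matchings. Both papers allow capacities, but their institutions are reserve categories without strategic preferences over sets.

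The closest work is Aziz, Islam and Pápai (2025). Eden, Viswanathan and Zick (2025) independently analysed serial dictatorship among maximum matchings, with the capacities on the dichotomous side. Our mechanisms take from these papers the idea of letting participants choose in turn while a maximum matching remains attainable.

When every object is available to everyone, strategyproofness and efficiency with multi-unit demand lead to sequential dictatorships, given non-bossiness or coalitional strategyproofness of the multi-unit side (Pápai, 2001; Ehlers and Klaus, 2003; Hatfield, 2009). We assume neither for institutions, and efficiency may be approximate. Our proof does use familiar devices: option sets (Barberà and Peleg, 1990), and control of an object by one of two players (Amanatidis et al., 2017). The agents' incentives let us carry such control from one acceptability graph to another.

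Krysta et al. (2014) studied size against truthfulness when the side with strict preferences can declare partners unacceptable. Our institutions cannot do so, and the loss comes from capacities alone. Under lexicographic preferences, Cechlárová et al. (2015) characterized efficient many-to-many matchings, and Biró and Csáji (2022) computed efficient ones of maximum size. Lexicographic preferences exclude the one-for-several exchanges that drive our bound.

## 3 Model with Capacities

The setting has the following components.

- A set $N$ of $n$ agents and a set $D=\{1,\dots,m\}$ of $m\ge2$ institutions.
- A public capacity $q_d\ge1$ for each institution $d$. The two largest capacities are $q_{(1)}\ge q_{(2)}$.
- For each agent $i$, a reported set $A_i\subseteq D$ of acceptable institutions. We say that $i$ *lists* them.
- For each institution $d$, a reported utility $u_d:N\to\mathbb R_{>0}$, extended additively to sets. Distinct sets have distinct utilities. The induced ranking of agents is $\succ_d$.

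A *matching* $\mu$ is a set of pairs $(d,i)$ with $d\in A_i$, in which each agent occurs at most once and each $d$ at most $q_d$ times. Individual rationality is thus built in. We write $\mu(d)$ for the agents of $d$, and OPT for the largest size of a matching. A *mechanism* deterministically maps each profile $(A,u)$ to a matching.

**Example 1.** Institutions $a$ and $b$ have two seats each. Agents 1, 2, 3 list both, and agents 4, 5 list only $a$. The utilities are

$$u_a=(28,24,16,2,1),\qquad u_b=(16,8,4,2,1).$$

Split the institutions into seats and put the seats of $a$ first. The Rank-Maximal mechanism gives $\{1,4\}$ to $a$ and $\{2,3\}$ to $b$. Both institutions are better off if $a$ gets $\{2,3\}$ and $b$ gets $\{1\}$. ◇

## 4 Axioms

A matching is *maximum* if it has size OPT. A mechanism has *size guarantee* $\rho$ if it always matches at least $\rho\cdot\mathrm{OPT}$ agents.

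A matching is *fair* if, whenever an unmatched agent $i$ lists $d$, institution $d$ holds $q_d$ agents that it ranks above $i$. This includes non-wastefulness. A fair matching is maximal under inclusion, so its size is at least $\mathrm{OPT}/2$.

For $\alpha\ge1$, a matching $\mu$ is *$\alpha$-efficient* if there is no matching $\nu\ne\mu$ such that

$$u_d(\nu(d))>\alpha\,u_d(\mu(d))\quad\text{for every } d \text{ with }\nu(d)\ne\mu(d).$$

We say *efficient* when $\alpha=1$. This is Pareto-efficiency for institutions, and it implies fairness. Pareto-efficiency for agents is equivalent to maximum size.

A mechanism is *$N$-strategyproof* if no unmatched agent can obtain an acceptable institution by misreporting. It is *$D$-strategyproof* if no institution can obtain a better set by misreporting. As in Aziz, Islam and Pápai (2025), it is *non-bossy* if an unmatched agent who changes her report and stays unmatched does not change the matching.

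### Existence of a Maximum and Efficient Matching

Without $D$-strategyproofness, the other axioms are compatible. The lower bound below is therefore caused by incentives. The proof uses a logarithmic change of variables familiar from Fisher markets (Shmyrev, 2009).

**Observation 1.** *Among the maximum matchings, choose one that maximizes $\prod_{(d,i)\in\mu}u_d(i)$, breaking ties by a fixed order. This mechanism is efficient, $N$-strategyproof and non-bossy.*

*Proof.* For large $K$, the outcome $\mu$ has maximum weight for the weights $K+\log u_d(i)$. By linear programming duality there are $y_d,p_i\ge0$ with $y_d+p_i\ge K+\log u_d(i)$ whenever $d\in A_i$, with equality on $\mu$, and with $p_i=0$ for unmatched $i$. Put $\lambda_d=e^{K-y_d}$. Every matching $\nu$ satisfies

$$\sum_d\lambda_du_d(\nu(d))\le\sum_{(d,i)\in\nu}e^{p_i}\le|\mu|+\sum_{i\in N}(e^{p_i}-1)=\sum_d\lambda_du_d(\mu(d)).$$

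Hence $\mu$ is efficient.

Suppose that an unmatched agent changes her report and is then unmatched or acceptably matched. Both outcomes are matchings at both profiles. The mechanism maximizes an order that does not depend on $A$, so the outcomes coincide. ∎

## 5 A Lower Bound

**Theorem 1.** *Let $a,b$ be two institutions, let $q=\min\{q_a,q_b\}$, and let $n>q_a+q_b$. Let a mechanism be fair, $\alpha$-efficient and $D$-strategyproof, and either $N$-strategyproof or non-bossy. Then at some profile with $\mathrm{OPT}=q_a+q_b$ it matches at most*

$$q_a+q_b+1-\lceil q/\alpha\rceil$$

*agents.*

*Proof.* Let a set $N_0$ of $q_a+q_b+1$ agents list exactly $a$ and $b$, and let all other agents list nothing. Fix $x\in N_0$. Call a utility $u$ *heavy* if $u(x)>\alpha\,u(N\setminus\{x\})$.

Let $a$ and $b$ report heavy utilities. By fairness $x$ is matched. The statement is symmetric in $a$ and $b$, so assume that $a$ gets $x$. From now on, the reports of all institutions other than $a$ stay fixed.

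Let $Y$ be the $q_b$ agents of $N_0\setminus\{x\}$ that $b$ ranks highest, and let $P$ be the remaining $q_a$ agents. Say that $a$ *controls* $x$ at an acceptability profile if some report gives $x$ to $a$. By $D$-strategyproofness, every heavy report then does so.

**Step 1: $a$ still controls $x$ after all agents in $P$ drop $b$.**

Let them drop $b$ one at a time. Suppose that $a$ controls $x$ and that $i\in P$ is next. Let $a$ submit a heavy report that ranks $P\setminus\{i\}$ directly after $x$, so that $a$ gets $x$.

Some agent of $N_0$ is unmatched, since there are too few seats. She is not in $P\setminus\{i\}$, because $a$ ranks fewer than $q_a$ agents above each of these. She is not in $Y$, because $b$ ranks fewer than $q_b$ agents of $N_0\setminus\{x\}$ above each of these. So $i$ is unmatched.

- *Suppose the mechanism is $N$-strategyproof.* Choose the report of $a$ so that $i$ comes directly after $P\setminus\{i\}$. Agent $i$ remains unmatched when she drops $b$. By fairness, $a$ then holds all $q_a$ agents ranked above her, including $x$.
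- *Suppose the mechanism is non-bossy.* Choose the report of $a$ so that $i$ comes last. After $i$ drops $b$, she cannot be matched to $a$: another agent of $N_0$ would be unmatched, violating fairness. So $i$ remains unmatched and the matching is unchanged.

In both cases $a$ still controls $x$.

Fix the final acceptability profile. The agents in $P$ list only $a$, and those in $C=Y\cup\{x\}$ list both institutions. Thus $\mathrm{OPT}=q_a+q_b$.

**Step 2: some report gives $a$ at least $q/\alpha$ agents of $C$.**

Let $\mathcal M$ be the family of sets that $a$ obtains as its report varies. Put

$$k=\max_{S\in\mathcal M}|S\cap C|,\qquad h=\max_{S\in\mathcal M,\;x\in S}|S\cap C|.$$

By Step 1, $h$ is defined, and $h\le k$. Fix $0<\varepsilon<1$. Let $v(x)=k-h+1+\varepsilon$, let $v(y)=1$ for $y\in Y$, and let $v$ be zero elsewhere. Members of $\mathcal M$ without $x$ have $v$-value at most $k$. The best member with $x$ has $v$-value $k+\varepsilon$.

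Let $a$ report a utility $u$ with $\sum_j|u(j)-v(j)|<\varepsilon/2$. By $D$-strategyproofness it receives the $u$-best set $S\in\mathcal M$. Hence $x\in S$ and $u(S)<k+2\varepsilon$.

Consider instead the matching that gives $\{x\}$ to $b$ and $q$ agents of $Y$ to $a$. The report of $b$ is heavy, so its utility grows by a factor greater than $\alpha$. The utility of $a$ becomes greater than $q-\varepsilon$. No other institution is affected. Thus $\alpha$-efficiency requires $q-\varepsilon<\alpha(k+2\varepsilon)$. Letting $\varepsilon\to0$ gives $k\ge\lceil q/\alpha\rceil$.

Finally, let $a$ submit a report that gives it $k$ agents of $C$. Then $a$ holds at most $q_a$ agents and $b$ holds at most $q_b+1-k$. ∎

The only misreport by an agent used in this proof is hiding one institution. The bound therefore also applies when eligibility can be verified.

## 6 Allowance Mechanisms

### 6.1 Plans and Criteria

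Fix integer *allowances* $0\le\ell_d<q_d$, and put $c_d=q_d-\ell_d$. A *plan* is a matching that gives each $d$ at most $c_d$ agents. A plan *covers* the agents it matches and *omits* the others.

The mechanism keeps a growing list of criteria for comparing plans. The first criterion is size. Each later criterion is either "contains $(d,j)$" or "omits $j$", and has value 1 when satisfied and 0 otherwise. A plan is *optimal* at a given moment if it lexicographically maximizes the current list. The set of optimal plans is always nonempty and only shrinks.

### 6.2 Definition of the Allowance Mechanisms

> **Mechanism 1: Allowance**
>
> Start with the single criterion of size. For $d=1,\dots,m$, institution $d$ takes the following *turn*.
>
> 1. Let $B_d$ be the set of agents $j$, not yet admitted anywhere, such that some optimal plan contains $(d,j)$.
> 2. Go through the agents $j\in B_d$ in the order $\succ_d$.
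>    - If some currently optimal plan contains $(d,j)$, then $d$ admits $j$ as a **regular** agent. Append the criterion "contains $(d,j)$".
>    - Otherwise, if $d$ has admitted fewer than $\ell_d$ extra agents, then $d$ admits $j$ as an **extra** agent. Append the criterion "omits $j$".
>    - Otherwise, skip $j$.
>
> Return the matching $\mu$ formed by all admissions.

Every optimal plan contains all regular admissions made so far. So $d$ admits at most $c_d+\ell_d=q_d$ agents, and $\mu$ is a matching.

An extra agent is not deleted from the plans. If she cannot be omitted, she stays in them as a placeholder for a seat that may go unfilled. This keeps the sets of optimal plans nested, which the proofs use throughout.

There are at most $n+1$ criteria, and they can be encoded by edge weights with polynomially many bits. Each test is therefore a maximum-weight matching computation, and the mechanism runs in polynomial time.

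### 6.3 An Illustrative Example

**Example 2.** In Example 1, let $a$ go first, with $\ell_a=1$ and $\ell_b=0$. The largest plans have size 3, and $B_a$ contains all five agents. Institution $a$ admits agent 1 as regular and agent 2 as extra. The only optimal plan is now $\{(a,1),(b,2),(b,3)\}$, in which agent 2 is a placeholder. Thus $B_b=\{3\}$.

The outcome gives $\{1,2\}$ to $a$ and $\{3\}$ to $b$. It is efficient and loses one placement. With $\ell_a=0$ we obtain the maximum but inefficient outcome of Example 1. ◇

## 7 Properties of Allowance Mechanisms

We start with four lemmas. Throughout, $M^*$ denotes a plan that is optimal at the end of the run, and hence at every moment.

**Lemma 1.**

*(a) Every agent covered by $M^*$ is admitted.*

*(b) Suppose that an optimal plan $M$ omits an agent $j$ who lists $d$ and has not been admitted. Then $|M(d)|=c_d$. Replacing any member of $M(d)$ that is not a regular agent of $d$ by $j$ gives an optimal plan.*

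*Proof.* (a) If $(d,j)\in M^*$ and $j$ is not admitted before the turn of $d$, then $d$ admits her as regular.

(b) If $|M(d)|<c_d$, adding $(d,j)$ increases the size. The replacement keeps the size and all regular admissions. The only newly covered agent is $j$, and no criterion mentions her. ∎

For plans $M$ and $M'$, direct the pairs of $M'\setminus M$ from agent to institution, and those of $M\setminus M'$ from institution to agent. Decompose this digraph into simple cycles and simple paths, each path leading from a vertex of excess outdegree to one of excess indegree. Call these the *pieces* of $(M,M')$.

**Lemma 2.** *If $M$ and $M'$ are optimal and $Q$ is a piece, then $M\triangle Q$ is an optimal plan.*

*Proof.* Switching $Q$ changes degrees only at the ends of a path, and there it moves the degree in one plan towards the degree in the other. So $M\triangle Q$ and $M'\triangle Q$ are plans. The criteria are affine in the incidence vector, so the value vectors of these two plans sum to twice the optimal vector. Neither exceeds that vector lexicographically, so both equal it. ∎

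Let $\mathcal I_d$ be the family of sets $S\subseteq B_d$ with $S\subseteq M(d)$ for some plan $M$ that is optimal at the start of the turn of $d$. The *menu* of $d$ consists of all unions of a member of $\mathcal I_d$ with at most $\ell_d$ further agents of $B_d$.

We use two standard facts. The union of two matroids is a matroid (Schrijver, 2003). The greedy basis of a matroid *dominates* every independent set $S$: it has at least $|S|$ elements, and for each $t\le|S|$ its $t$-th best element is at least as good as that of $S$ (Gale, 1968).

**Lemma 3.** *The menu of $d$ is a matroid, and $\mu(d)$ is its greedy basis for $\succ_d$.*

*Proof.* Let $S,T\in\mathcal I_d$ have witnesses $M,M'$, with $|S|<|T|$. If $T\setminus S$ meets $M(d)$, then $S$ can be augmented from $T$.

Otherwise the pairs $(d,t)$ with $t\in T\setminus S$ lie on distinct pieces of $(M,M')$. At most $|S\setminus T|<|T\setminus S|$ pieces contain a pair $(d,s)$ with $s\in S$. So some piece contains a pair of the first kind and none of the second. Switching it augments $S$, by Lemma 2. Hence $\mathcal I_d$ is a matroid, and the menu is its union with a uniform matroid.

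Suppose that $d$ admits $j$ as extra while it has fewer than $c_d$ regular agents. By Lemma 1(b), no optimal plan omits $j$, so the new criterion does not change the set of optimal plans. Once $d$ has $c_d$ regular agents, it can admit no more as regular.

The regular agents therefore form the greedy basis of $\mathcal I_d$. The extra agents are the first $\ell_d$ agents that this greedy algorithm rejects, or all of them if there are fewer. Together they form the greedy basis of the menu. ∎

**Lemma 4.** *Suppose that $d$ admits $j$ as extra, and that $i\ne j$ has not yet been admitted. Suppose that some plan $M$ omitting $i$ is optimal just before this admission. Then one of the following holds.*

*(i) Some plan that is optimal at the start of the turn contains $(d,j)$ and omits $i$.*

*(ii) Every plan that is optimal just after the admission omits $j$.*

*Proof.* Since $j$ is extra, $(d,j)\notin M$. Since $j\in B_d$, some plan $M'$ containing $(d,j)$ is optimal at the start of the turn. The plan $M$ is also optimal at that time. Let $Q$ be the piece of $(M,M')$ containing the arc $j\to d$.

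If $Q$ avoids $i$, then $M\triangle Q$ gives (i).

Otherwise $Q$ is a path starting at $i$, because $M$ omits $i$. Its initial segment $Q'$ from $i$ to $j$ avoids $d$. The plan $M\triangle Q'$ covers the same agents as $M$, except that it covers $i$ in place of $j$. It keeps the regular admissions of earlier institutions, which lie in $M\cap M'$. It keeps those of $d$, which $Q'$ avoids.

No criterion yet mentions $i$ or $j$. So $M\triangle Q'$ is optimal just before the admission, and it omits $j$. This gives (ii). ∎

**Theorem 2.** *An allowance mechanism is fair. It matches at least as many agents as the largest plan, and hence at least $\min_d(c_d/q_d)\cdot\mathrm{OPT}$.*

*Proof.* Let $i$ be unmatched and list $d$. By Lemma 1(a), $M^*$ omits $i$. By Lemma 1(b), $i\in B_d$. By Lemma 1(b) again, $d$ skips $i$ only if it already has $c_d$ regular and $\ell_d$ extra agents. All of these rank above $i$, which proves fairness.

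Lemma 1(a) gives $|\mu|\ge|M^*|$. A maximum matching scaled by $\min_d c_d/q_d$ is a fractional plan. The last claim follows because the polytope of fractional plans is integral (Schrijver, 2003). ∎

**Theorem 3.** *An allowance mechanism is $\alpha$-efficient for $\alpha=\max_{d<m}q_d/(\ell_d+1)$.*

*Proof.* We first show that no $S\subseteq B_d$ with $|S|\le q_d$ has $u_d(S)>\alpha\,u_d(\mu(d))$. For $d<m$, this holds because $d$ admits the best $\ell_d+1$ agents of $B_d$, or all of $B_d$ if it is smaller. For $d=m$, the agents in $B_m\setminus\mu(m)$ end unmatched. By fairness, $\mu(m)$ is then the best feasible subset of $B_m$.

Suppose that $\nu$ violates $\alpha$-efficiency. Then every affected institution $d$ receives in $\nu$ an agent outside $B_d$. Unmatched agents who list $d$ belong to $B_d$, by the proof of Theorem 2. So in $\mu$ this agent belongs to another institution, which is also affected.

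We obtain a cycle of distinct institutions $d_1,\dots,d_k$ and agents $j_1,\dots,j_k$ with

$$j_t\in\nu(d_t)\setminus B_{d_t},\qquad j_t\in\mu(d_{t+1}),$$

where indices are taken modulo $k$. Let $d_1$ be the institution in the cycle whose turn comes first, and consider the start of that turn.

Since $j_t\in B_{d_{t+1}}$ and the optimal sets are nested, some plan $M_t$ that is optimal at this moment contains $(d_{t+1},j_t)$. Take the average of $M_1,\dots,M_k$. For every $t$, move weight $1/k$ from $(d_{t+1},j_t)$ to $(d_t,j_t)$.

The total weight at each agent and each institution is unchanged. So are the weights of the pairs at earlier institutions. We therefore have a fractional plan with the optimal value on every criterion.

By integrality it is a convex combination of plans, all of which must be optimal. One of them contains $(d_1,j_1)$. Agent $j_1$ has not yet been admitted, so $j_1\in B_{d_1}$, a contradiction. ∎

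**Theorem 4.** *An allowance mechanism is $D$-strategyproof.*

*Proof.* The menu of $d$ is determined before its report is used. By Lemma 3, every report gives $d$ a member of this menu, and the true report gives a member that dominates all others. ∎

**Theorem 5.** *An allowance mechanism is $N$-strategyproof and non-bossy.*

*Proof.* Let $i$ be unmatched in the *old run*, where she reports $A_i$. In the *new run* she reports something else. We show that either the outcomes coincide, or the new run matches $i$ to an institution outside $A_i$. Both properties follow.

Let $M^*$ belong to the old run. It omits $i$, so it is a plan in both runs. Write $B_d$ for the sets of the old run and $B'_d$ for those of the new run.

Call a plan of the new run *spurious* if it matches $i$ outside $A_i$. Say that $i$ is *trapped* when all optimal plans of the new run are spurious. Once trapped, she stays trapped.

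Call a moment *good* if the two runs have so far made the same admissions, of the same kinds, and $i$ is not trapped. At a good moment the runs have the same criteria. They also have the same optimal value, because $M^*$ is a new plan and some new optimal plan is an old plan. Hence:

$(*)$ At a good moment, plans omitting $i$ are optimal in one run exactly when they are optimal in the other. Non-spurious optimal plans of the new run are optimal in the old run.

**Step 1: If the turn of $d$ starts at a good moment, then $B'_d$ contains every agent that $d$ admits in the old run. If also $d\in A_i$, then $d$ does not admit $i$ in the new run.**

The old regular agents of $d$ lie in $M^*(d)$. By $(*)$, they form an independent set of the new matroid $\mathcal I_d$.

For an old extra agent $j$, apply Lemma 4 to the old run with $M=M^*$. In case (ii), $M^*$ omits $j$, and Lemma 1(b) at the start of the turn shows that (i) holds too. So (i) always holds, and $(*)$ gives $j\in B'_d$.

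Thus the old set of $d$ belongs to its new menu. If $d\in A_i$, then by fairness this set consists of $q_d$ agents ranked above $i$. By Lemma 3 the new set dominates it, and so excludes $i$.

**Step 2: Suppose that $d$ reaches agent $j$ at a good moment and the runs treat $j$ differently. Then either $i$ is trapped immediately afterwards, or $j=i$ and the new run admits her.**

Here we view $d$ as going through all unadmitted agents, skipping those outside $B_d$ or $B'_d$, respectively.

If $j$ is regular in the old run, then $(d,j)\in M^*$. By $(*)$ she is regular in the new run too, so this case does not arise.

Suppose that $j$ is regular only in the new run. A non-spurious plan that is optimal afterwards would contain $(d,j)$. By $(*)$ it would make $j$ regular in the old run. So $i$ is trapped.

Suppose that $j$ is regular in neither run. Both runs have used the same part of the allowance. By Step 1, $j$ must then be extra in the new run, with $j\in B'_d\setminus B_d$. If $j=i$, we are done.

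If $j\ne i$, apply Lemma 4 to the new run with $M=M^*$. Case (i) would give $j\in B_d$ by $(*)$, so (ii) holds. A non-spurious plan that is optimal afterwards would omit $j$. By $(*)$ it would be optimal at the start of the old turn, and Lemma 1(b) would give $j\in B_d$. So $i$ is trapped.

**Step 3: Conclusion.**

If all moments are good, the outcomes coincide. Otherwise, consider the first moment that is not good. By Step 2, at this moment $i$ has either just been admitted or is trapped.

If she has just been admitted, the institution lies outside $A_i$ by Step 1.

If she is trapped, she is eventually admitted, by Lemma 1(a). If a turn is in progress and its institution admits her, that institution lies outside $A_i$ by Step 1. A later institution $e$ can admit her only if some optimal plan contains $(e,i)$. That plan is spurious, so $e\notin A_i$. ∎

## 8 The Optimal Trade-offs

Call a mechanism *admissible* if it is fair and strategyproof on both sides. The positive statements below hold for every $n$, and are attained by non-bossy, polynomial-time mechanisms.

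**Theorem 6.** *Let $\alpha\ge1$.*

*(a) Fix any capacities and $n>q_{(1)}+q_{(2)}$. An admissible, maximum and $\alpha$-efficient mechanism exists if and only if $\alpha\ge q_{(2)}$.*

*(b) For two institutions with capacities $p\ge q$ and $n>p+q$, the best size guarantee of an admissible $\alpha$-efficient mechanism is exactly*

$$1-\frac{\lceil q/\alpha\rceil-1}{p+q}.$$

*(c) Let $\rho(\alpha)$ be the best size guarantee that admissible $\alpha$-efficient mechanisms can give in all markets. Then*

$$\max\Big\{\frac12,\;1-\frac1\alpha\Big\}\le\rho(\alpha)\le1-\frac1{2\alpha}.$$

*In particular, $\rho(1)=1/2$.*

*Proof.* (a) Apply Theorem 1 to two largest institutions. Maximum size forces $\lceil q_{(2)}/\alpha\rceil\le1$. Conversely, set all allowances to zero and put a largest institution last. Theorems 2–5 give a maximum, admissible and $q_{(2)}$-efficient mechanism.

(b) Theorem 1 shows that the guarantee cannot be higher. To attain it, let the institution with capacity $q$ go first, with allowance $\ell=\lceil q/\alpha\rceil-1$. Give the other institution allowance zero. By Theorem 3 the mechanism is $\alpha$-efficient. It suffices to show that an outcome $\mu$ that is not maximum has size at least $p+q-\ell$.

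Such an outcome has an augmenting path, which by fairness passes through both institutions. So an unmatched agent $i$ lists one institution $e$, and some $j\in\mu(e)$ lists the other institution $e'$. By Lemma 1, $M^*$ omits $i$ and $|M^*(e)|=c_e$.

Suppose that $|M^*(e')|<c_{e'}$. Then $M^*(e')$ contains every agent who lists $e'$. Otherwise we could enlarge $M^*$ by moving such an agent to $e'$, with $i$ taking her seat at $e$ if she had one. Hence every largest plan gives all these agents to $e'$. But then $j\notin B_e$, a contradiction.

Therefore $|\mu|\ge|M^*|=c_e+c_{e'}=p+q-\ell$.

(c) For the upper bound, take $p=q\to\infty$ in (b). For the lower bound, choose $\ell_d=\lceil q_d/\alpha\rceil-1$ for every $d$. Then $q_d/(\ell_d+1)\le\alpha$ and $c_d/q_d>1-1/\alpha$, so Theorems 2–5 apply. Fairness gives the guarantee $1/2$. ∎

## 9 Conclusion

With additive utilities and enough agents, the combination of properties achieved by the SAFE/Rank-Maximal mechanisms survives one multi-seat institution but not two. For deterministic, fair mechanisms that are strategyproof on both sides, keeping maximum size costs an efficiency factor equal to the second largest capacity. Keeping efficiency costs half of the placements in the worst case. Allowance mechanisms attain both extremes, and the entire trade-off for two institutions.

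Three questions remain open. For $\alpha>1$ and arbitrarily many institutions, our bounds on the lost fraction differ by a factor of at most two. For exact efficiency with many institutions of a fixed capacity $q\ge2$, we know only that the best guarantee lies between $1/2$ and $(q+1)/(2q)$. Finally, our lower bound does not cover randomized mechanisms.
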